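# Near-Tight Query Complexity of Hybrid Graph Sampling for Every Spectrum

Claude

*Autonomous unpublished manuscript*

Abstract—**A hybrid graph sampler estimates the average of a nodal property by combining crawling with random jumps that succeed with probability $\beta$. Such samplers are usually judged by their asymptotic variance, under which accuracy $\varepsilon$ costs order $1/\varepsilon^2$ queries. In this paper, we nearly determine the cost of the best sampler of any kind. Fix bounds $\tau_2\ge\dots\ge\tau_n$ on the relaxation times of the lazy Metropolis-Hastings walk, capped at $1/\beta$. Consider $[0,1]$-valued properties on connected graphs with at most $n$ nodes that obey these bounds up to a large absolute constant. Let a query return the neighbors of a node and their degrees; the degrees are unnecessary on bounded-degree graphs. For small $\varepsilon$ and constant confidence, the optimal worst-case cost is $1/\beta+\min\{n,\tau_2/\varepsilon^2,D/\varepsilon\}$ up to a factor $O(\sqrt{\log 2\tau_2})$, where $D\le(\sum_i\tau_i^2)^{1/2}$ is an explicit function of the entire spectrum. The term $D/\varepsilon$ comes from a new mark-recapture sampler and can be polynomially smaller than the other two terms in the minimum. We also give a sampler that needs neither the size nor the spectrum, certifies its own accuracy on every connected graph, and meets this bound up to polylogarithmic factors whenever the spectral gap is at most $\beta$.**

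## I. Introduction

Many measurements of large networks, such as the fraction of users with a given degree or attribute, are averages of a nodal property. When the network is accessible only through a query interface, these averages must be estimated from a sample, and the number of queries is the main cost.

Crawling by the Metropolis-Hastings random walk (MHRW) gives asymptotically uniform samples [2], but they are strongly correlated when the graph has bottlenecks. Guessing random user IDs gives independent uniform samples, but only a fraction $\beta$ of the guesses are valid.

Hybrid samplers use both operations [1], [3], [4]. Xu, Lee and Eun [1] charged for failed guesses, computed the spectrum of the chain that attempts a jump with probability $\alpha$, and proved that its asymptotic variance is convex in $\alpha$. This identifies the best member of one family, but leaves open how well the two operations can be combined in general. For crawling without jumps, Chierichetti and Haddadan [5] gave matching bounds proportional to $1/\varepsilon^2$ in terms of the mixing time and average degree. For chains with $k$ slow modes and a warm-start condition, Koehler, Lee and Vuong [6] showed that $\tilde O(k/\varepsilon^2)$ stationary seeds suffice to approximate the stationary law in total variation.

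A different line of work counts repeated visits to estimate the size of a graph [7], [8]. The quantity $(\sum_{i\ge2}(1-\lambda_i)^{-2})^{1/2}$ is known to govern the intersection time of transitive reversible chains [9]. Closest to our estimator is the work of Eden et al. [10], who use collisions to cancel bias when independent samples come from a distribution pointwise close to a known one. Kernel corrections likewise accelerate the integration of smooth functions along a Markov chain [11]. None of these works determines the cost of estimating an average by crawls and costly jumps.

In this paper, we determine that cost for every spectrum, up to the square root of a logarithm. We treat $[0,1]$-valued properties, and queries that reveal the neighbors' degrees. For small $\varepsilon$, constant confidence, and graphs whose size and capped relaxation times are bounded by $n$ and constant multiples of $\tau_2,\dots,\tau_n$, the cost is
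$$
\frac1\beta+\min\Big\{n,\ \frac{\tau_2}{\varepsilon^2},\ \frac D\varepsilon\Big\},\qquad D^2=\max_{s\ge1}\ \min\big\{s^2\,\#\{i:\tau_i\ge s\},\ ns\big\}
$$
(Theorem 2). The first two terms in the minimum correspond to exhaustive search and to the asymptotic variance. The third describes a regime that the asymptotic variance does not detect, and it occurs on the loosely connected graphs that motivate hybrid sampling. In one example it lowers the cost from order $n$ to $n^{3/4}$. The lower bound covers all adaptive samplers and all estimators.

Since the spectrum of a large network is unavailable, we also construct a sampler that needs only $\beta$ and the required accuracy and confidence (Theorem 3). It is valid on every connected graph, and it meets the bound up to polylogarithmic factors when $1-\lambda_2\le\beta$. To our knowledge, no earlier result characterizes the query complexity of this problem in terms of the entire spectrum.

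## II. Preliminaries

We first describe the query model, and then recall the hybrid chain of [1]. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

### A. Query Model

Let $\mathcal G$ be a connected, simple, undirected graph on a set $\mathcal N$ of $n\ge2$ nodes, which carry arbitrary distinct IDs. Functions and distributions on $\mathcal N$ are column vectors, and $\mu(h)=\sum_x\mu(x)h(x)$. Given $f:\mathcal N\to[0,1]$, we wish to estimate $\theta=u(f)$, where $u$ is uniform.

Each query costs one unit and is of one of two kinds.

- A *crawl* accesses any node whose ID has already been seen.
- A *jump* accesses a uniformly random node with known probability $\beta\in(0,1]$, and otherwise fails.

Accessing $x$ reveals its ID, $f(x)$, and the IDs and degrees of its neighbors. If all degrees are at most $d$, this can be simulated by $d+1$ *plain* queries, which do not report the neighbors' degrees. A sampler is any randomized adaptive algorithm, and it starts with no known ID. Exhaustive search finds $\theta$ with at most $1/\beta+n$ expected queries.

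### B. Relaxation Times of Hybrid Sampling

The MHRW has a symmetric transition matrix $P$, with $P(x,y)=\min\{1/d(x),1/d(y)\}$ on edges and the remaining probability on the diagonal. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be its eigenvalues, with Euclidean orthonormal eigenvectors $v_i$. The lazy walk $W=(I+P)/2$ has eigenvalues $\omega_i=(1+\lambda_i)/2\in[0,1]$. Define
$$
\tau_i=\tau_i(\mathcal G)=\min\Big\{\frac1\beta,\frac1{1-\omega_i}\Big\},\qquad R=\sum_{i=2}^n\tau_iv_iv_i^T,\qquad V_f=\frac{f^TRf}{n}. \tag{1}
$$
Thus $1\le\tau_i\le1/\beta$ and $V_f\le\tau_2/4$.

By [1, Theorem 1], the hybrid chain with jump probability $\alpha$ has spectral gaps $(1-\alpha)(1-\lambda_i)+\alpha\beta$. These are always at most $2/\tau_i$, and are at least $1/(2\tau_i)$ when $\alpha=1/2$. By [1, Eq. (9)], its asymptotic variance $\upsilon(\alpha)$ therefore satisfies
$$
V_f\le\min_\alpha\upsilon(\alpha)+\mathrm{Var}_u(f)\le4V_f. \tag{2}
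$$

We shall restart at fixed times. Let $L$ be the power of two in $[1/\beta,2/\beta)$. A *run* $X_0,\dots,X_{L-1}$ jumps until it obtains a node $X_0$ and then follows $W$. Its expected cost is at most $2L$. We call $q\in\{1,2,4,\dots\}$ *admissible* if $q<1/\beta$.

Take $2m$ independent runs and put $t=mL$. Let $\mu$ be the empirical distribution of the nodes $X_0,X_q,\dots,X_{L-q}$ of the first $m$ runs. Let $\nu$ be the empirical distribution of all nodes of the other $m$ runs. Put $\xi=\mu-u$ and $\eta=\nu-u$.

*Lemma 1:* The vectors $\xi$ and $\eta$ are independent and centered, and
$$
\mathbb E\,\xi\xi^T\preceq\frac{qI+2R}{nt},\qquad\mathbb E\,\eta\eta^T\preceq\frac{3R}{nt}.
$$

*Proof:* Within a run, $\mathrm{Cov}(h(X_a),h(X_b))=n^{-1}\sum_{i\ge2}(v_i^Th)^2\omega_i^{|a-b|}$. Since $q\sum_{j\ge1}\omega_i^{jq}\le1/(1-\omega_i)$, the average of $\omega_i^{|a-b|}$ over all pairs of retained times is at most
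$$
\frac1L\min\Big\{L,\ q+\frac2{1-\omega_i}\Big\}\le\frac{q+2\tau_i}{L}.
$$
Averaging over $m$ runs gives the first bound. For the second, retain every time and use $1+2\tau_i\le3\tau_i$. ■

In particular, the *plain average* $\nu(f)$ has mean squared error at most $3V_f/t$.

## III. Mark-Recapture Sampler

In this section, we use the overlap between the two samples to correct their errors.

### A. Sampler Description

Suppose that the two samples overweight a community by factors $1+a$ and $1+b$. Their overlap then tends to overweight it by $(1+a)(1+b)$. Adding the samples and subtracting the overlap leaves only the error $-ab$.

A walk may revisit a few nodes many times, which makes the overlap noisy. We therefore spread the first sample by a time-limited version of the classical filling rule for Markov chains (see [12]).

Fix an admissible $q$ and let $H=q\log_2(2q)$. Place a unit of mass at $x$ and perform $H$ rounds. In each round, every node absorbs as much of the mass present there as it can, subject to a total capacity of $1/q$. The unabsorbed mass is then redistributed according to $W$. Let $Q(x,y)$ be the final mass at $y$, absorbed or not. Then $Q$ is a stochastic matrix.

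For a function $g$, define the *marks*
$$
\rho_g(y)=\sum_x\mu(x)g(x)Q(x,y).
$$
The second sample recaptures these marks, and our estimator is
$$
\hat\theta=\mu(f)+\nu(f)-r,\qquad r=\frac{\nu(\rho_f)}{\nu(\rho_1)}\in[0,1], \tag{3}
$$
with $r=0$ if $\nu(\rho_1)=0$. It does not use $n$. It is also a weighted sum of sampled values whose weights do not depend on $f$, so the sample can be reused for other properties.

### B. Error of the Estimator

Filling needs to be cheap, to spread the mass widely, and to change slowly varying functions very little. The next lemma gives these three properties.

*Lemma 2:*

(a) For a known node $x$, the row $Q(x,\cdot)$ can be computed with at most $q$ queries.

(b) $\|Q\|_F^2\le2n/q+2\,\mathrm{tr}\,W^{2H}$.

(c) $\|(Q-I)h\|^2\le25H\,h^T(I-W)h$ for every $h$.

*Proof:* See Appendix A. ■

Define $Z_g=\eta^T(n\rho_g-g)$ and $\sigma^2=\mathbb E[Z_f^2+Z_{1-f}^2\mid\mu]$. We then have the following.

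*Theorem 1:* For every connected graph, every $f:\mathcal N\to[0,1]$ and every admissible $q$, the estimator (3) uses at most $5t$ expected queries, and
$$
\mathbb E(\hat\theta-\theta)^2\le\mathbb E\sigma^2\lesssim\frac Ht+\frac1{t^2}\Big(nq+\sum_{i:\,\tau_i>q}\tau_i(\tau_i+H)\Big). \tag{4}
$$

*Proof:* See Appendix B. ■

The coefficient of $1/t$ in (4) does not involve the spectrum. Slow mixing enters only at order $1/t^2$.

When $q=1$, we have $Q=I$, and (3) is a self-normalized, two-sample analogue of the second-order estimator in [10]. Both covariances in Lemma 1 are then at most $3R/(nt)$, and the same proof bounds the mean squared error by $18\sum_i\tau_i^2/t^2$. This case needs only plain queries on any graph, since an MHRW step requires only the degree of the proposed neighbor. A larger $q$ reduces the contribution of the modes with $\tau_i\le q$ from as much as $nq^2$ to $nq$.

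## IV. Query Complexity

We now show that exhaustive search, the plain average and (3) are together nearly optimal. We then consider graphs with few communities, and finally remove the need to know the spectrum.

### A. Bounds for Every Spectrum

A *profile* is any sequence $\boldsymbol\tau=(\tau_2\ge\dots\ge\tau_n)$ in $[1,1/\beta]$, for example that of a given graph. Put
$$
N(s)=\#\{i:\tau_i\ge s\},\qquad D^2=\max_{s\ge1}\min\{N(s)s^2,\ ns\},\qquad\Lambda=\log_2(2\tau_2).
$$
The maximum is attained, and $n-1\le D^2\le\sum_i\tau_i^2$.

Let $A\ge1$ be a sufficiently large absolute constant, fixed in Appendix C. The class $\mathcal C(\boldsymbol\tau)$ consists of the connected graphs with $n'\le n$ nodes such that $\tau_i(\mathcal G)\le A\tau_i$ for $2\le i\le n'$.

Let $T(\boldsymbol\tau,\varepsilon)$ be the smallest query budget with which some sampler has error at most $\varepsilon$ with probability at least $9/10$, for every $\mathcal G\in\mathcal C(\boldsymbol\tau)$ and every $[0,1]$-valued $f$. The sampler may depend on $\boldsymbol\tau$.

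*Theorem 2:* There is an absolute constant $\varepsilon_0>0$ such that, for every $\beta$, every profile and every $0<\varepsilon\le\varepsilon_0$,
$$
\Phi\lesssim T(\boldsymbol\tau,\varepsilon)\lesssim\Phi\sqrt\Lambda,\qquad\text{where}\quad\Phi=\frac1\beta+\min\Big\{n,\frac{\tau_2}{\varepsilon^2},\frac D\varepsilon\Big\}.
$$
The lower bound holds already for bounded-degree graphs and $\{0,1\}$-valued $f$.

The upper bound rests on the following choice of $q$.

*Lemma 3:* Let $0<\varepsilon<1$ and $t_0=D\sqrt\Lambda/\varepsilon$. At least one of the following holds.

(i) $n\le t_0$.

(ii) $\tau_2/\varepsilon^2\lesssim t_0$.

(iii) Some admissible $q$ gives $\mathbb E\sigma^2\lesssim\varepsilon^2t_0/t$ for all $t=mL\ge t_0$, all $\mathcal G\in\mathcal C(\boldsymbol\tau)$ and all $[0,1]$-valued $f$.

*Proof:* Assume $n>t_0$. Let $s_0=2D^2/n\ge1$, and let $q$ be the power of two in $[As_0,2As_0)$. If $q\ge\tau_2$, then $\tau_2/\varepsilon^2\lesssim t_0^2/n<t_0$, which is (ii).

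Otherwise $q$ is admissible and $H\le q\Lambda\lesssim D^2\Lambda/n$. For $s\ge s_0$ we have $ns>D^2$, and hence $N(s)\le D^2/s^2$. Every mode with $\tau_i(\mathcal G)>q$ has $\tau_i>s_0$. Summing over the at most $\Lambda$ occupied intervals $[2^js_0,2^{j+1}s_0)$ gives
$$
\sum_{\tau_i>s_0}\tau_i^2\le4D^2\Lambda,\qquad\sum_{\tau_i>s_0}\tau_i\le\frac{4D^2}{s_0}=2n.
$$
Thus (4) yields $\mathbb E\sigma^2\lesssim D^2\Lambda\,(1/(nt)+1/t^2)\le2\varepsilon^2t_0/t$. ■

The lower bound rests on the next result.

*Proposition 1:* There is an absolute constant $c>0$ with the following property. Let $k,s$ be positive integers with $ks\le n/8$ and $\tau_{k+1}\ge s$, and let $0<t\le cn$. For every sampler making at most $t$ queries, there are a bounded-degree $\mathcal G\in\mathcal C(\boldsymbol\tau)$ and a $\{0,1\}$-valued $f$ on which its error exceeds
$$
c\min\Big\{1,\ \sqrt{\tau_2/t},\ s\sqrt k/t\Big\}
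$$
with probability greater than $1/10$.

*Proof:* See Appendix C. ■

*Proof of Theorem 2:* Exhaustive search and the plain average reach mean squared error $\varepsilon^2/20$ at expected costs $O(1/\beta+n)$ and $O(1/\beta+\tau_2/\varepsilon^2)$. By Lemma 3, one of these or (3) does so at expected cost $O(1/\beta+t_0)$. Stop the cheapest sampler at twenty times its cost bound. Markov's inequality, applied to the cost and to the squared error, gives the upper bound.

With fewer than $1/(2\beta)$ queries, a sampler sees no node with probability above $1/2$. It then cannot distinguish $f\equiv0$ from $f\equiv1$ on a single edge. Hence $T\gtrsim1/\beta$, which also settles the case $n<8$.

For $n\ge8$, let $s_*$ attain the maximum defining $D$, and set
$$
s=\lfloor\min\{s_*,n/8\}\rfloor,\qquad k=\min\{N(s_*),\lfloor n/(8s)\rfloor\}.
$$
These satisfy the hypotheses of Proposition 1, and $s\sqrt k\gtrsim\min\{D,n\}$. If $t$ is a sufficiently small constant times $\min\{n,\tau_2/\varepsilon^2,D/\varepsilon\}$ and $\varepsilon_0$ is small enough, the error in that proposition exceeds $\varepsilon$. ■

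### B. Graphs with Few Communities

Consider the profile with $\tau_2=\dots=\tau_k=1/\beta$ and $\tau_{k+1}=\dots=\tau_n=\bar\tau$, where $2\le k<n$. Its class contains every connected $n$-node graph with $1-\lambda_{k+1}\ge2/\bar\tau$, whatever the values of $\lambda_2,\dots,\lambda_k$. This models $k$ communities that may be very weakly connected to one another.

*Corollary 1:* For this profile and $\varepsilon\le\varepsilon_0$,
$$
\Phi\asymp\frac1\beta+\min\Big\{n,\ \frac1{\beta\varepsilon^2},\ \frac{\sqrt k/\beta+\sqrt{n\bar\tau}}{\varepsilon}\Big\}.
$$
If $\Phi\le n/\log_2(2\bar\tau)$, then $T(\boldsymbol\tau,\varepsilon)\asymp\Phi$.

*Proof:* We have $D^2\asymp\min\{k/\beta^2,n/\beta\}+n\bar\tau$. Since $\sqrt{n/\beta}/\varepsilon\ge\min\{n,1/(\beta\varepsilon^2)\}$, the formula for $\Phi$ follows.

Let $\Psi=(\sqrt k/\beta+\sqrt{n\bar\tau})/\varepsilon$. Only the upper bound remains, and only when $\Psi$ is the smallest term. Let $q$ be the power of two in $[A\bar\tau,2A\bar\tau)$. Then
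$$
H/\varepsilon^2\lesssim\Psi^2\log_2(2\bar\tau)/n\lesssim\Psi.
$$
If $H\ge1/\beta$, the plain average costs $O(\Psi)$. Otherwise $q$ is admissible, and (4) bounds the mean squared error by a constant times $H/t+(n\bar\tau+k/\beta^2)/t^2$. So $t=O(\Psi)$ suffices. ■

For example, join two bounded-degree expanders on $n/2$ nodes by one edge, and take $\beta=n^{-1/2}$ and $\varepsilon=n^{-1/4}$. If $f$ indicates one side, then $f^T(I-W)f\le1$, and hence $V_f\asymp\sqrt n$. By (2), the asymptotic variance calls for $\Omega(n)$ samples for every $\alpha$. Corollary 1 shows that $\Theta(n^{3/4})$ queries are necessary and sufficient for the class with $k=2$ and $\bar\tau=O(1)$.

### C. Estimation without Knowing the Spectrum

From random walks alone, no sublinear self-stopping estimate of the graph size is possible [8]. With jumps, a sampler can certify its estimate of $\theta$ without any assumption on mixing.

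*Theorem 3:* There is a sampler whose only inputs are $\beta$ and $\varepsilon,\delta\in(0,1/2]$, and whose error exceeds $\varepsilon$ with probability at most $\delta$ for every connected graph and every $[0,1]$-valued $f$. Its expected number of queries is at most an absolute constant times
$$
\Big(\frac1\beta+\min\Big\{n,\ \frac1{\beta\varepsilon}+\frac{V_f}{\varepsilon^2},\ \frac1{\beta\varepsilon}+\frac D\varepsilon\Big\}\Big)\log^3\frac1{\beta\varepsilon\delta}, \tag{5}
$$
where $n$, $V_f$ and $D$ are those of the actual instance.

*Proof:* See Appendix D. ■

Suppose that $1-\lambda_2\le\beta$, the regime regarded in [1] as the one of main interest. Then $\tau_2=1/\beta$, and either $n<1/\beta$ or $D\ge1/\beta$. The terms $1/(\beta\varepsilon)$ are therefore absorbed, and (5) is at most $\Phi$ times a polylogarithmic factor. By (2), the term $V_f/\varepsilon^2$ also lets the sampler benefit from a favorable $f$, as the optimally tuned hybrid chain does.

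## V. Conclusion

We have determined the worst-case query complexity of estimating a bounded nodal average by crawls and jumps, for every spectral profile, up to a factor $O(\sqrt{\log2\tau_2})$. The asymptotic variance describes one of three regimes. In another, recaptures make the cost linear in $1/\varepsilon$. Two questions remain open: whether the logarithmic gap can be closed, and whether the same complexity holds for plain queries on graphs of unbounded degree. We have not optimized constants or evaluated the samplers empirically.

## Appendix

### A. Proof of Lemma 2

A node forwards mass only after it has absorbed $1/q$. There are at most $q$ such nodes, and only their rows of $W$ are needed. Each is $x$ or a neighbor of an earlier one, so it can be crawled. This proves (a).

The absorbed part of $Q(x,\cdot)$ has squared norm at most $1/q$. The unabsorbed part is pointwise at most $W^H(x,\cdot)$, whose squared norm is $W^{2H}(x,x)$. Summing over $x$ proves (b).

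For (c), let $X_0,\dots,X_H$ be a stationary walk. Stop it in each round with probability equal to the fraction of mass absorbed at its current node, in the filling process started from $X_0$. Stop it at time $H$ if it has not stopped before. The stopped position has conditional law $Q(X_0,\cdot)$, so
$$
\frac1n\|(Q-I)h\|^2\le\mathbb E\max_{0\le a\le H}\big(h(X_a)-h(X_0)\big)^2.
$$

We bound the maximum by the forward-backward martingale method of Lyons and Zheng, as used in [13]. Put $g=(I-W)h$, $E=h^Tg/n$, and
$$
M_a=h(X_a)-h(X_0)+\sum_{b<a}g(X_b).
$$
Define $M'_a$ in the same way from the reversed path. Both are martingales, and their increments have variance $h^T(I-W^2)h/n\le2E$. Direct substitution gives
$$
2\big(h(X_a)-h(X_0)\big)=M_a-M'_H+M'_{H-a}+g(X_a)-g(X_0).
$$
We have $\mathbb E\,g(X_a)^2\le E$. Together with Doob's inequality, this shows that the maximal absolute values of the five terms have $L^2$ norms at most $2,1,2,1,1$ times $\sqrt{2HE}$. The required expectation is thus at most $(7/2)^2\cdot2HE\le25HE$. ■

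### B. Proof of Theorem 1

The runs cost at most $4t$ expected queries. The at most $t/q$ required rows of $Q$ cost at most $t$ more.

Since $u(n\rho_g)=\mu(g)$, we have
$$
Z_g=n\nu(\rho_g)-\nu(g)-\mu(g)+u(g).
$$
As $\nu(\rho_f)=r\,\nu(\rho_1)$, it follows that
$$
\theta-\hat\theta=Z_f-rZ_1=(1-r)Z_f-rZ_{1-f}.
$$
Hence $(\hat\theta-\theta)^2\le Z_f^2+Z_{1-f}^2$. It remains to bound $\mathbb EZ_g^2$ for a fixed $g:\mathcal N\to[0,1]$.

Let $\Gamma=\mathrm{diag}(g)$ and $B=(Q-I)R^{1/2}$. Since $R^{1/2}(I-W)R^{1/2}\preceq I$, Lemma 2(c) gives $\|B\|^2\le25H$. Moreover,
$$
n\rho_g-g=(Q-I)^Tg+nQ^T\Gamma\xi.
$$
Put $F=\Gamma QRQ^T\Gamma\succeq0$. Applying Lemma 1 first to $\eta$ and then to $\xi$ gives
$$
\mathbb EZ_g^2\le\frac3{nt}\Big(\|B^Tg\|^2+n^2\,\mathbb E\,\xi^TF\xi\Big)\le\frac{75H}t+\frac3{t^2}\mathrm{tr}\big((qI+2R)F\big). \tag{6}
$$

Let $R_q=\sum_{\tau_i>q}\tau_iv_iv_i^T$. Write $k$ for its rank, $S_1=\mathrm{tr}\,R_q$ and $S_2=\mathrm{tr}\,R_q^2$. Then $kq\le S_1$ and $R\preceq qI+R_q$. The trace in (6) is therefore at most $3q\,\mathrm{tr}\,F+2\,\mathrm{tr}(R_qF)$.

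If $\tau_i\le q$, then $1-\omega_i\ge1/q$, because $q<1/\beta$. For these modes $\omega_i^{2H}\le e^{-2H/q}\le1/q$, so $\mathrm{tr}\,W^{2H}\le1+k+n/q$. Using Lemma 2(b) and $QR^{1/2}=R^{1/2}+B$, we get
$$
\mathrm{tr}\,F\le q\|Q\|_F^2+\sum_{\tau_i>q}\|QR^{1/2}v_i\|^2\le4n+2q(1+k)+2S_1+50Hk.
$$
Since $q\le H$, this gives $q\,\mathrm{tr}\,F\le4nq+2q^2+54HS_1$.

Next, $QRQ^T\preceq2R+2BB^T\preceq2R_q+52HI$. Consequently,
$$
\mathrm{tr}(R_qF)\le2\sum_{x,y}R_q(x,y)^2g(x)g(y)+52HS_1\le2S_2+52HS_1.
$$
Substituting these bounds in (6), and using $q^2/t^2\le H/t$, proves (4). ■

### C. Proof of Proposition 1

We use two random instances. The first hides parts of the graph, in the spirit of [5]. The second is an expander made of small blocks, in the spirit of [8]. The implied constants in this proof do not depend on $A$, and we choose $A$ to exceed those in the bounds on $\tau_i(\mathcal G)$.

Both instances have degrees bounded by an absolute constant. After multiplying $t$ by a constant, we may therefore assume that all queries are plain. Fix a small absolute constant $\kappa\le1/80$. By taking $c$ small, we may assume $t\le\kappa n$. Note that $\beta\le1/\tau_2\le1/s$.

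*Spectral estimates.* Let $\mathcal E(h)=\sum_{\{x,y\}}(h(x)-h(y))^2$, summed over edges. For every size there is a connected graph of bounded degree with $\sum_x(h(x)-\bar h)^2\lesssim\mathcal E(h)$ for all $h$, where $\bar h$ is the average of $h$ [14]. We call such a graph an expander.

Suppose a bounded-degree graph consists of disjoint expanders, called *blocks*, and additional edges, called *links*. Let $h_B$ be the average of $h$ on block $B$. Then
$$
\sum_B\sum_{x\in B}(h(x)-h_B)^2\lesssim\mathcal E(h),\qquad\sum_{\text{links }BB'}(h_B-h_{B'})^2\lesssim\mathcal E(h). \tag{7}
$$
The second bound follows from the first by the triangle inequality, since each node lies on boundedly many links.

Bounded degrees also give $h^T(I-W)h\gtrsim\mathcal E(h)$. Suppose that, for a partition into $j$ parts, the squared deviations of every $h$ from its averages on the parts sum to $O(z\,\mathcal E(h))$. The Courant-Fischer theorem then gives $\tau_{j+1}(\mathcal G)\lesssim z$.

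*Case 1: $t\ge8\kappa ks$.* Put $b=\lfloor\kappa ns/t\rfloor$ and $e=\lceil b/s\rceil$. Then $b\ge s$, $kb\le n/8$, and $e\le\min\{b,2b/s\}$.

Take a core expander on $\lceil n/2\rceil$ nodes and $k$ expanders on $b$ nodes, called communities. Link $e$ distinct nodes of each community to the core, choosing all $ke$ core endpoints uniformly without replacement. Let $f=0$ on the core. On each community, let $f$ be constant and equal to an independent fair bit.

By (7), $\sum_Bb\,(h_B-h_{\rm core})^2\lesssim s\,\mathcal E(h)$, where the sum is over communities. Hence $\tau_2(\mathcal G)\lesssim s$, and $\tau_i(\mathcal G)\lesssim1$ for $i\ge k+2$. Thus $\mathcal G\in\mathcal C(\boldsymbol\tau)$.

Call a community *touched* if the sampler accesses one of its nodes or core endpoints. Until then, the sampler behaves as it would with that community's links deleted. Given the other links, this modified execution is independent of the community's endpoints, which are uniform among at least $3n/8$ core nodes. Including jumps into the community, its probability of being touched is at most
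$$
t\Big(\frac{3e}n+\frac{2\beta b}n\Big)\le\frac{8tb}{sn}\le8\kappa\le\frac1{10}.
$$
With probability at least $4/5$, the number $j$ of untouched communities is therefore at least $k/2$.

Given the graph and the execution, the bits of these communities remain independent and fair. Each value of their sum has probability at most $\min\{1/2,j^{-1/2}\}$, so any interval of length $\sqrt j/4$ has probability at most $3/4$. With probability at least $1/5$, the error thus exceeds $b\sqrt{k/2}/(8n)\gtrsim s\sqrt k/t$.

*Case 2: $t<8\kappa ks$ and $k\le k_0$.* Here $k_0$ is a large absolute constant determined by Case 3. Enlarge the budget to $8\kappa ks\le\kappa n$. Case 1 then gives an error $\gtrsim1/\sqrt{k_0}$, which suffices.

*Case 3: $t<8\kappa ks$ and $k>k_0$.* For a small absolute constant $c_1\le1/2$, put
$$
J=\lfloor k/2\rfloor,\qquad\Delta=\Big\lfloor c_1J\min\big\{1,\sqrt{\tau_2/t},\,s\sqrt k/t\big\}\Big\rfloor,\qquad e=\Big\lceil\frac{Js}{16\tau_2}\Big\rceil.
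$$
The minimum is at least $k^{-1/2}$. For large $k_0$, we thus have $1\le\Delta\le J/2$ and $e\le J/8$.

A block now consists of an expander on $s$ nodes and five additional nodes, called *ports*. Each port is joined to its *anchor*, an independent uniform node of that expander. Such a block is again an expander. Take $2J$ blocks, which have at most $6ks\le n$ nodes in total.

Divide the blocks into sides $0$ and $1$, and let $f$ be the index of the side. Under the two hypotheses, side $1$ has $J+\Delta$ or $J-\Delta$ blocks, so $\theta=1/2\pm\Delta/(2J)$. Assign IDs by a uniform permutation, and add the following links.

- On each side, take two independent uniform permutations $\pi_1,\pi_2$ of its blocks. For $i=1,2$, link port $i$ of $B$ to port $i+2$ of $\pi_i(B)$.
- Designate $e$ numbered blocks on each side. Link the fifth ports of the two blocks with the same number.

By Friedman's theorem [15], the $4$-regular multigraph generated by two uniform permutations has second adjacency eigenvalue at most $2\sqrt3+0.1$, with probability tending to one as its size grows. For large $k_0$, this holds on both sides with probability at least $0.99$.

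On this event the graph is connected, and (7) gives $\sum_B(h_B-h_{\text{side of }B})^2\lesssim\mathcal E(h)$. The triangle inequality along the $e$ cross links then gives $e\,(h_{\text{side }1}-h_{\text{side }0})^2\lesssim\mathcal E(h)$. Therefore
$$
\tau_{2J+1}(\mathcal G)\lesssim1,\qquad\tau_3(\mathcal G)\lesssim s,\qquad\tau_2(\mathcal G)\lesssim s+Js/e\lesssim\tau_2,
$$
and $\mathcal G\in\mathcal C(\boldsymbol\tau)$.

We next simulate the sampler from simpler observations. A *coin* reports the side of a uniform node. A *draw* from a side selects one of its blocks uniformly. It reports the block's number if the block is designated, and otherwise reports which earlier draw it repeats, or that it is new.

A successful jump requires one coin, one draw, and a uniform position in the block. When one of the first four ports is accessed and its link is still unexposed, we draw from its side until we obtain a block whose matching port is free. Anchors, IDs and cross links can be generated without knowing the hypothesis. This simulates the sampler exactly.

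We now bound the number of draws. A port that causes a link exposure either was reached by a jump or had its anchor accessed earlier. Suppose a new expander node is accessed in a block where fewer than $s/2$ such nodes were accessed before. Each port of that block whose anchor is still hidden is attached to this node with conditional probability at most $2/s$. Also, at most $2t/s$ blocks ever have $s/2$ or more accessed nodes. The expected number of exposures is therefore at most
$$
\beta t+\frac{10t}s+\frac{10t}s\le\frac{21t}s.
$$

Let $M=\lfloor5000t/s\rfloor$, and choose $\kappa$ so small that $M\le J/8$. Stop the simulation if it requests more than $M$ draws or more than $\lfloor100\beta t\rfloor$ coins. Until then, each draw for a link is accepted with probability at least $1/2$, so the expected number of requested draws is at most $43t/s$. By Markov's inequality, the simulation is stopped with probability at most $0.02$.

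Suppose that the sampler has error at most $\Delta/(3J)$ with probability at least $0.9$ on all these instances that lie in the class. Then $M$ draws from each side and $\lfloor100\beta t\rfloor$ coins identify either hypothesis with probability at least $0.87$. By Pinsker's inequality, the relative entropy between the two laws of these observations exceeds $1$.

On the other hand, each coin contributes $O(\Delta^2/J^2)$ to this relative entropy. Before any draw, $j\le e+M\le J/4$ blocks of its side are designated or previously drawn. The draw hits this set with probability $j/(J\pm\Delta)\le1/2$, and is then uniform on it under both hypotheses. Bounding relative entropy by $\chi^2$ divergence, the draw contributes $O(\Delta^2j/J^3)$. By the chain rule, the total is at most a constant times
$$
\frac{\Delta^2}{J^2}\Big(\beta t+\frac{M(e+M)}J\Big)\lesssim\frac{\Delta^2}{J^2}\Big(\frac t{\tau_2}+\frac{t^2}{ks^2}\Big)\le2c_1^2.
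$$
For small $c_1$, this is a contradiction. Since $\Delta\ge1$, the error $\Delta/(3J)$ has the claimed order. ■

### D. Proof of Theorem 3

We use one-sided betting tests, a standard tool for estimating means (see [16]). Two difficulties need attention: $n$ is unknown, and the recapture variables may have heavy upper tails.

*The sampler.* Let $\ell=C_0\ln(1/(\beta\varepsilon\delta))$ for a large absolute constant $C_0$. Run stages $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil$, each with fresh randomness and parameters
$$
m=2^j\lceil512\ell/\varepsilon\rceil,\qquad t=mL,\qquad\gamma=\frac{16\ell}{\varepsilon m}\le\frac1{32},\qquad K=\frac1{2\gamma}.
$$
A stage contains one experiment for each admissible $q$, and one unmarked experiment.

In the experiment for $q$, construct $\mu$ and its marks from $m$ runs. Then draw $m$ independent pairs $(w,w^*)$. Here $w$ is an ordinary run, identified with its empirical distribution. To obtain the *tilted* run $w^*$, place a node drawn from the probability vector $\rho_1$ at a uniform time in $\{0,\dots,L-1\}$, and extend it in both directions by $W$. Since $W$ is symmetric, a tilted run has density $U=n\,w(\rho_1)$ with respect to an ordinary run.

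For a candidate $(\theta',n')\in[0,1]\times(0,\infty)$, each pair gives three statistics:
$$
\begin{aligned}
Y^+&=\theta'-\mu(f)+w(n'\rho_f-f),\\
Y^-&=1-\theta'-\mu(1-f)+w\big(n'\rho_{1-f}-(1-f)\big),\\
Y^0&=1-\min\{n'w(\rho_1),K\}-\Big(1-\frac K{n'w^*(\rho_1)}\Big)_+.
\end{aligned}
$$
The unmarked experiment uses $m$ ordinary runs and only the statistics $Y^\pm=\pm(\theta'-w(f))$. In all cases $\gamma Y\ge-1/2$.

An experiment rejects a candidate if $\prod_{a=1}^m(1+\gamma Y_a)\ge e^\ell$ for one of its statistics. The sampler stops when the values $\theta'$ of the survivors of some experiment fit in an interval of length $2\varepsilon$, and it outputs the midpoint. If no stage stops, it outputs the average of $f$ over $\lceil\ell/\varepsilon^2\rceil$ fresh uniform nodes. We alternate all these queries with those of an exhaustive search and return the first answer obtained.

*Correctness.* Conditionally on the marks,
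$$
\mathbb EY^+=\theta'-\theta+\mu(f)\Big(\frac{n'}n-1\Big),\qquad\mathbb EY^-=\theta-\theta'+\mu(1-f)\Big(\frac{n'}n-1\Big).
$$
By the density of the tilted run, the positive-part term in $Y^0$ has mean $\mathbb E(U-K)_+$ at $n'=n$. Thus $\mathbb EY^0=1-\mathbb EU=0$ there.

Every statistic, including those of the unmarked experiment, therefore has mean zero at $(\theta,n)$. By Markov's inequality, each test rejects the true pair with probability at most $e^{-\ell}$. There are $O(\log(2/\varepsilon)\log(2/\beta))$ tests. By Hoeffding's inequality, the final average fails with probability at most $2e^{-2\ell}$. For large $C_0$, the total failure probability is at most $\delta$.

*Stopping.* Condition on marks for which $\sigma^2\le\varepsilon^2/(3000\ell)$. By the definition of $\sigma^2$, both $w(n\rho_f-f)$ and $w(n\rho_{1-f}-(1-f))$ have variance at most $m\sigma^2$. Their sum is $U-1$, and $\mathrm{Var}\,U\le2m\sigma^2$.

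Take $n'=(1-\varepsilon/2)n$, and evaluate $Y^\pm$ at $\theta'=\theta\pm\varepsilon$. Their means lie in $[\varepsilon/2,\varepsilon]$, and their variances are at most $2m\sigma^2+\varepsilon^2\mathbb EU^2/2$.

For $Y^0$, the inequality $(x-a)_+\le x^2/(4a)$, valid for $a>0$, gives
$$
\mathbb E(U-K)_+\le\frac{\mathrm{Var}\,U}{4(K-1)}\le2\gamma m\sigma^2.
$$
Since $n'\le n$, this bounds both the mean and the second moment of the positive-part term in $Y^0$. Also $|1-\min\{x,K\}|\le|1-x|$. All three statistics thus satisfy
$$
\mathbb EY\ge\frac\varepsilon2-2\gamma m\sigma^2\ge\frac\varepsilon4,\qquad2\gamma\,\mathbb EY^2\le2\gamma\,(2\varepsilon^2+5m\sigma^2)\le\frac\varepsilon8.
$$

For $x\ge-1/2$, we have $(1+x)^{-1}\le1-x+2x^2$. Hence
$$
\mathbb E\prod_{a=1}^m(1+\gamma Y_a)^{-1}\le e^{-m\gamma\varepsilon/8}=e^{-2\ell}.
$$
With probability at least $1-3e^{-\ell}\ge7/8$, all three products are therefore at least $e^\ell$.

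On this event, monotonicity finishes the argument. The statistic $Y^0$ is nonincreasing in $n'$, so every candidate with $n'\le(1-\varepsilon/2)n$ is rejected. The statistics $Y^\pm$ are nondecreasing in $n'$ and in $\pm\theta'$, so every remaining candidate with $|\theta'-\theta|\ge\varepsilon$ is rejected. The sampler then stops. The same argument applies to the unmarked experiment, with $3V_f/t$ in place of $\sigma^2$.

*Cost.* By Markov's inequality, a stage stops with probability at least $3/4$ whenever $3V_f/t$, or $\mathbb E\sigma^2$ for some $q$, is at most $\varepsilon^2/(24000\ell)$. A stage costs $O(t\log(2/\beta))$ expected queries, and $t$ doubles from stage to stage. The bound for the last stage also covers the final average. If the stopping condition holds for all $t\ge t_*$, the expected total cost is thus
$$
O\Big(\Big(\frac\ell{\beta\varepsilon}+t_*\Big)\log\frac2\beta\Big).
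$$

The unmarked experiment allows $t_*=O(\ell V_f/\varepsilon^2)$, and exhaustive search bounds the cost by $O(1/\beta+n)$. Finally, apply Lemma 3 to the graph's own profile. In case (i), exhaustive search costs $O(1/\beta+t_0)$. In cases (ii) and (iii), we may take $t_*=O(\ell t_0)$. Since $t_0=D\sqrt\Lambda/\varepsilon$ and $\Lambda\le\log_2(2/\beta)$, these bounds give (5). ■
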